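\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{insight}{Insight}

\title{When Does Walking Pay? Parking Thresholds and Completion Times on a Grid for Every Carrying Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A delivery driver can save a search for parking by walking to more customers. Reed, Campbell, and Thomas study this trade-off through the Capacitated Delivery Problem with Parking (CDPP). For a square grid of even side and a carrying capacity of at most three packages, they find the largest search time at which parking at every customer is optimal. We determine this threshold exactly for every capacity and every square grid of side at least six, even or odd. We then study the optimal completion time above the threshold. On a large grid, one explicit formula gives the time per customer, for every search time, to within $3w/q$, where $q$ is the capacity and $w$ is the time to walk a block. For each fixed capacity, we obtain a two-term expansion at large search times. For $q\le2$ and for every odd $q$, we find the exact time per customer on an explicit interval of search times.
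\end{abstract}

\section{Introduction}

In a dense city, finding one parking spot can take as long as walking several blocks. \citet{RCT21} model the resulting decisions with the Capacitated Delivery Problem with Parking (CDPP). Each stop incurs a search time $p$, and the delivery person then makes walking loops carrying at most $q$ packages. The simplest solution follows a Traveling Salesman Problem (TSP) tour and parks at every customer. Their main analytical result, Claims 1 and 2 of that paper, concerns a complete square grid of even side. If driving and walking a block take $d$ and $w\ge d$ minutes, the TSP solution is optimal exactly when
\begin{equation}\label{old}
p\le 2w-d\quad\text{for } q\le2,\qquad\qquad p\le \tfrac43w-d\quad\text{for } q=3.
\end{equation}
This result leaves open larger capacities, such as that of a hand cart, and grids of odd side. It also does not give the optimal completion time above the threshold, which is where urban search times lie.

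In this paper, we address these questions. Our contributions are the following:
\begin{itemize}
\item We find the exact threshold for every capacity on every square grid of side at least six.
\item We determine the optimal time per customer on large grids to within $3w/q$, uniformly in all parameters. The relative error tends to zero whenever $q$ or $p/w$ grows.
\item For every fixed capacity, we determine that time up to an additive error that vanishes as $p$ grows.
\item For $q\le2$ and every odd $q$, we determine it exactly on an interval of search times.
\end{itemize}

Section \ref{lit} reviews related work, and Section \ref{model} defines the problem. Section \ref{threshold} gives the threshold. Section \ref{value} gives the results on the completion time. Section \ref{conc} concludes with the questions that remain open.

\section{Literature Review}\label{lit}

In this section, we first discuss work on the CDPP and then the sources of the techniques that we use.

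The CDPP first appears as a benchmark in \citet{RCT22}. The closest work to ours is \citet{RCT21}, later published as \citet{RCT24}. Our comparisons refer to the preprint. It proves Equation \eqref{old} by bounding driving and walking separately, and we start from the same bounds. Once $q$ reaches about half the number of customers, these bounds can in general no longer be attained together, and further arguments are needed. Related models that combine driving and walking are studied computationally by \citet{MS20} and \citet{LC23}. We know of no earlier threshold for $q\ge4$ or for odd grids, and no earlier asymptotically tight estimate of the optimal value above the threshold.

For capacitated vehicle routing, \citet{HR85} give the radial lower bound and the tour partitioning method. \citet{MZ22} strengthen the radial bound in graph metrics, using the fact that the customers of a tour cannot all lie at its greatest distance from the depot. We use this idea, and our Inequality \eqref{linear} is their bound with a small parity refinement. That bound is linear in the distances and is not tight for the CDPP when $p/w$ is of order $q^2$. For our uniform estimate, we replace it with a step function of the distance. The matching construction uses narrow service zones in the spirit of \citet{D84}.

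Another line of work places facilities along a tour and connects each customer directly to a facility, which resembles the case $q=1$. \citet{CJ15}, \citet{XO15}, and \citet{CX26} treat continuous demand, and cube-root dependence on the opening cost is familiar in such models. \citet{ZCS19} study covering paths on a grid. Like \citet{ZCS19} and \citet{CX26}, we use the overlap between the neighborhoods of consecutive stops, here to prove Claim \ref{exact}. We also use the diamond tilings of \citet{GW70} and the standard method of joining grid cycles across a unit square \citep[see][]{IPS82}.

\section{CDPP on a Complete Grid}\label{model}

In this section, we state the grid model of \citet{RCT21}. There are $n=m^2$ customers at the points $\{1,\dots,m\}^2$, each with one package, and the depot is at $(0,0)$. Distances are Manhattan distances measured in blocks. Driving a block takes $d$ minutes and walking a block takes $w$ minutes, where $0<d\le w$. In their notation, $d=\hat d\hat l$ and $w=\hat w\hat l$. Total loading time is the same in every solution, so we omit it.

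The vehicle leaves the depot, parks at $k\ge1$ customer locations, called \emph{spots}, and returns. By the triangle inequality, we may assume that the spots are distinct and that a customer at a spot is served there without walking. The other $u=n-k$ customers are partitioned into \emph{loops}. A loop leaves a spot, serves between $1$ and $q$ customers, and returns to that spot. Several loops may use one spot. If $D$ and $W$ are the total driving and walking distances, the completion time is
\[
Z=kp+dD+wW.
\]
Let $Z^*$ be its minimum, and write $x_+=\max\{x,0\}$. Table \ref{notation} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$m$, $n$&Side of the grid and number of customers\\
$p$, $q$&Search time per spot and carrying capacity\\
$r$&Largest odd integer not exceeding $\min\{q,n-1\}$\\
$d$, $w$&Time to drive and to walk one block\\
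$k$, $u$&Number of spots and number of customers served in loops\\
$D$, $W$&Blocks driven and blocks walked\\
\bottomrule
\end{tabular}
\caption{Notation for the grid model.}\label{notation}
\end{table}

\section{For which search times is the TSP optimal?}\label{threshold}

In this section, we find the threshold for every capacity. The \emph{TSP solution} parks at all $n$ customers along a shortest route. Lemma \ref{tsp} gives its value. The even case is Lemma 1 of \citet{RCT21}. All proofs are in Appendix \ref{proofs}.

\begin{lemma}\label{tsp}
For $m\ge2$, the TSP solution has completion time $Z_0=np+dD_0$, where $D_0=n+4$ if $m$ is even and $D_0=n+5$ if $m$ is odd.
\end{lemma}

A closed walk on the grid has even length, so the most efficient loops serve an odd number of customers. This is why $r$ appears in Claim \ref{main}.

\begin{claim}\label{main}
Assume $m\ge6$ and $q\ge1$. Let $p^*=w-d+\tau$, with $\tau$ as in Table \ref{tau}. Then,
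\begin{enumerate}[(a)]
\item if $p\le p^*$, the TSP solution is optimal for the CDPP;
\item if $p>p^*$, the TSP solution is not optimal.
\end{enumerate}
The same holds for $m=4$ and $q\le4$, with $\tau=w/r$.
\end{claim}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{clll}
\toprule
\textbf{Row}&\textbf{Side}&\textbf{Capacity}&$\tau$\\
\midrule
1&even&$q\le n/2-4$&$\frac wr$\\
2&even&$n/2-3\le q\le n-3$&$\min\left\{\frac{w+d}{r},\ \frac{2w}{\max\{n-8,\,r+1\}}\right\}$\\
3&even&$q=n-2$&$\min\left\{\frac{w+d}{n-3},\ \frac{3w-d}{n-1}\right\}$\\
4&even&$q\ge n-1$&$\frac{w-d}{n-1}$\\
\midrule
5&odd&$q\notin\{n-4,n-3\}$&$\frac{w-d}{r}$\\
6&odd&$q\in\{n-4,n-3\}$&$\min\left\{\frac{w-d}{n-6},\ \frac{w+d}{n-4}\right\}$\\
\bottomrule
\end{tabular}
\caption{The threshold is $p^*=w-d+\tau$.}\label{tau}
\end{table}

Row 1 with $q\le3$ recovers Equation \eqref{old} for even $m\ge4$. Some restriction on $m$ is necessary. For $m=2$ and $q=3$, parking once already beats the TSP solution when $p>\frac43(w-d)$.

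We illustrate Claim \ref{main} with the estimates of \citet{RCT21}. Their urban grid has $d=0.875$ and $w=1.4$. On a large even grid, the thresholds for $r=1,3,5$ are about $1.93$, $0.99$, and $0.81$ minutes. On a large odd grid, they are $1.05$, $0.70$, and $0.63$ minutes, because a single loop can also remove the extra block in Lemma \ref{tsp}. Their rural grid has $w-d=2.175$, which exceeds their rural search time of one minute. Insight \ref{ins1} summarizes the role of capacity.

\begin{insight}\label{ins1}
Capacity lowers the threshold toward $w-d$ but never below it. If $p\le w-d$, parking at every customer is optimal however much the delivery person can carry.
\end{insight}

\section{How long is an optimal tour?}\label{value}

In this section, we study the optimal time per customer,
\[
z=\lim_{m\to\infty}Z^*/n .
\]
To see that the limit exists, tile a much larger grid with copies of an optimal solution for side $m$. Linking the copies of the depot takes $m$ blocks per copy, and the leftover border is negligible. Hence the upper limit is at most $Z^*/m^2+d/m$ for every $m$. Each lower bound on $z$ below also holds for $Z^*/n$ on every finite grid. Each upper bound holds for $Z^*/n$ up to $O(1/m)$, with a constant depending on $p,q,d,w$.

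If $p\le w-d$, Claim \ref{main} gives $z=p+d$. Claim \ref{uniform} covers all other search times.

\begin{claim}\label{uniform}
Assume $q\ge1$ and $p>w-d$. Let $\Lambda>1$ be the unique solution of
\begin{equation}\label{Lambda}
\sum_{i\ge1}(\Lambda-i)_+^2=\frac{2p}{wq^2}.
\end{equation}
Then $|z-w\Lambda|\le 3w/q$.
\end{claim}

The sum in Equation \eqref{Lambda} is at most $\Lambda^3/3$, so $q\Lambda\ge\max\{q,(6qp/w)^{1/3}\}$. Thus, $z/(w\Lambda)\to1$ whenever $\max\{q,p/w\}\to\infty$. For $p\le wq^2/2$, the formula reads $w\Lambda=w+\sqrt{2pw}/q$.

For a fixed capacity, the additive error in Claim \ref{uniform} does not vanish. Claim \ref{fixed} removes it at large search times.

\begin{claim}\label{fixed}
Fix $q$, $d$, and $w$. Let $\beta=\frac12$ if $q$ is even and $\beta=\frac12-\frac1{2q^2}$ if $q$ is odd. As $p\to\infty$,
\[
z=w\left(\frac{6p}{wq^2}\right)^{1/3}+\beta w+O(p^{-1/3}).
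\]
\end{claim}

Neither estimate is precise when $p/w$ and $q$ are both small. Claim \ref{exact} gives exact values in part of that range.

\begin{claim}\label{exact}
The following hold.
\begin{enumerate}[(a)]
\item If $q\le2$ and $p\le(13-q)w-3d$, then
\[
z=\min\left\{p+d,\ \frac{p+d+4qw}{2q+1},\ \frac{p+3d+8qw}{4q+1}\right\}.
\]
\item If $q\ge3$ is odd and $(1+\frac1q)w+(1+\frac2q)d\le p\le(5+\frac3q)w-3d$, then
\[
z=\frac{p+3d+2(q+1)w}{2q+1}.
\]
\end{enumerate}
\end{claim}

On the urban grid, part (a) covers every $p\le12.7$ minutes. At $p=9$, it gives about $4.57$ minutes per customer for $q=1$ and $3.78$ for $q=2$, compared with $9.88$ for the TSP solution. For $q=3$, part (b) covers $3.325\le p\le5.775$. Insight \ref{ins2} summarizes this section.

\begin{insight}\label{ins2}
The time per customer grows linearly in $p$ under the TSP solution, but only as $p^{1/3}$ under optimal routing with a fixed capacity. For $p\ge w$, a capacity well above $\sqrt{p/w}$ brings it close to the time to walk one block.
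\end{insight}

\section{Conclusions and Future Work}\label{conc}

On every square grid of side at least six and for every capacity, walking pays exactly when the search time exceeds the threshold in Table \ref{tau}. Above the threshold, the time per customer is governed by the ratio $p/(wq^2)$, up to an error of $3w/q$.

We have not found an exact formula for $z$ at all parameter values. Claim \ref{exact} suggests that one would depend on how the neighborhoods of consecutive spots can be packed. Future work could also treat search times that vary by location and grids with missing customers.

\begin{appendices}
\section{Proofs}\label{proofs}

We first fix the terms used in the constructions. A \emph{cycle} is a simple cycle of the grid graph or a \emph{pair} of adjacent points, regarded as a closed walk of length two. If two disjoint cycles use opposite sides of a unit square, replacing those sides with the other two \emph{joins} them into one cycle. A pair keeps one copy of its edge when joined. Write $Q_y$ for the pair $\{(1,y),(2,y)\}$.

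A \emph{layer} is two consecutive rows. For $a<b$, the \emph{ladder} $[a,b]$ of a layer consists of its points in columns $a$ to $b$. Its boundary is a cycle. A \emph{stack} has one ladder in each of several disjoint consecutive layers, with consecutive ladders sharing at least two columns. Joining consecutive ladders turns a stack into a cycle. A horizontal edge can be lost only if it faces two points of a neighboring ladder, so all others remain available for later joins.

A cycle of $k$ points through $(1,1)$ gives a vehicle route with $D=k+4$, entering at $(1,1)$ and leaving from $(1,2)$ or $(2,1)$. We also use that, for $m\ge6$, every integer from $2$ to $j(m-2)$ is a sum of at most $j$ integers from $[2,m-2]$.

\subsection{Proof of Lemma \ref{tsp}}
\begin{proof}
Every closed route has even length. The customer $(1,1)$ is two blocks from the depot, and all others are at least three blocks away. Hence
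\begin{equation}\label{drive}
D\ge k+4,\quad\text{unless $(1,1)$ is the only spot, in which case } D=k+3.
\end{equation}
This gives both lower bounds. For even $m$, the grid is a stack, so $n+4$ is attained. For odd $m$, the first $m-1$ rows form a stack. Joining pairs from the last row covers every point except $(m,m)$, and a detour of two blocks gives $n+5$.
\end{proof}

\subsection{Proof of Claim \ref{main}}
\begin{proof}
Solutions with $u=0$ cost at least $Z_0$. For a solution with $u\ge1$, put $e=W-u$ and $g=D-D_0+u$, and call $(e,g,u)$ its \emph{type}. Then
\[
Z-Z_0=u(w-d-p)+ew+gd .
\]
It therefore suffices to show that $\tau$ is the minimum of the \emph{ratio} $(ew+gd)/u$.

\medskip\noindent\emph{Part (a): every ratio is at least $\tau$.}
A loop of length $L$ serving $s$ customers has \emph{excess} $L-s\ge1$, and $e$ is the sum of the excesses. If $s$ is odd, then $s\le r$. If $s$ is even, the excess is at least two and $s\le r+1\le2r$. So each loop serves at most $r$ times its excess, and $u\le re$. Since $W$, $D$, and $D_0$ are even, $e\equiv g\equiv u\pmod2$. Equation \eqref{drive} gives $g\ge-2$, and parity then gives $g\ge-e$. Thus,
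\begin{equation}\label{universal}
\frac{ew+gd}{u}\ge\frac{e(w-d)}{u}\ge\frac{w-d}{r}.
\end{equation}
This settles Rows 4 and 5. For the other rows, we use two observations.
\begin{enumerate}[(O1)]
\item A loop of excess at most two serves a neighbor of its spot. A loop of excess one with $s\ge2$ is a cycle and serves two neighbors of its spot.
\item If $D=k+4$ and $k\in\{2,4,6\}$, the spots form a cycle through $(1,1)$. Up to transposition, they are $\{1,\dots,k/2\}\times\{1,2\}$. The spot $(k/2,2)$ has two neighboring customers that are not spots, and every other spot has at most one.
\end{enumerate}

Consider Row 6, where $r=n-4$. If $e\ge2$ or $u\le n-6$, then $e/u\ge1/(n-6)$, and the first inequality in \eqref{universal} suffices. Otherwise, $e=1$, $u=n-4$, and $k=4$. Suppose $g=-1$. Then $D=k+4$, and by (O1) and (O2) the loop is a cycle through all points except $(1,1)$, $(1,2)$, and $(2,1)$. This set has two more points of even coordinate sum than of odd coordinate sum, so no such cycle exists. Hence $g\ge1$, and the ratio is at least $(w+d)/(n-4)$.

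For Rows 1--3, let $m$ be even and $q\le n-2$. Then $g=D-k-4\ge-1$. Put $U=\max\{n-8,r+1\}$. Apart from one exceptional type, we show that the ratio is at least $w/r$ and, for $m\ge6$, also at least
\begin{equation}\label{second}
\min\{(w+d)/r,\ 2w/U\}.
\end{equation}

First let $g\ge0$. The ratio is at least $ew/u\ge w/r$. If $e\ge3$, it is at least $3w/n\ge2w/(n-8)$ for $n\ge36$. If $g\ge e$, it is at least $(w+d)/r$. By parity, only $(e,g)=(2,0)$ remains, and we need $u\le U$. If there is one loop, or one of two loops serves a single customer, then $u\le r+1$. Otherwise, two loops each serve two neighbors of their spots. Since $k$ is even, (O2) gives $k\ge8$, so $u\le n-8$.

Now let $g=-1$. The only spot is $(1,1)$, there are at least two loops, and $e\ge3$ is odd. By (O1), at most two loops have excess at most two. If $e\ge5$, some loop therefore has excess $\varepsilon\ge3$. It serves at most $r+1\le r(\varepsilon-1)$ customers, so $u\le r(e-1)$. The ratio is then at least
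\[
(e-1)w/u\ge\max\{w/r,\ 4w/n\},
\]
and $4w/n\ge2w/U$. If $e=3$, there are exactly two loops, each serving one neighbor of $(1,1)$. By (O1), the loop of excess one serves a single customer. The other serves $n-2$, which forces $q=n-2$. This is the exceptional type $(3,-1,n-1)$, with ratio $(3w-d)/(n-1)$.

Rows 1 and 2 follow. In Row 3, the term $2w/U=4w/(2n-4)$ in \eqref{second} is the mediant of $(w+d)/(n-3)$ and $(3w-d)/(n-1)$. It is at least their minimum, which settles that row.

\medskip\noindent\emph{Part (b): the ratio $\tau$ is attained for even $m$.}
Let $H=m/2$, and divide the grid into $H$ layers, numbered from the bottom. Parking only at $(1,1)$ and walking a cycle through the grid gives type $(1,-1,n-1)$ for Row 4. Serving $(1,2)$ in a separate loop gives type $(3,-1,n-1)$ for Row 3.

To obtain two loops of excess one, we partition the grid into cycles $V\ni(1,1)$, $A$, and $B$, so that a horizontal edge of $V$ lies directly below points $a\in A$ and $b\in B$. Join the pair $\{a,b\}$ to $V$ and park along the resulting cycle. Walk $A$ from $a$ and $B$ from $b$. The loops serve $|A|-1$ and $|B|-1$ customers, and $(e,g)=(2,0)$. Row 1 requires $|A|=|B|=2\sigma$, where $\sigma=(r+1)/2\le H^2-2$. There are three cases.
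\begin{enumerate}[(i)]
\item Let $\sigma\le H$, which is the only case when $m=4$. In the top layer, take $A=[1,\sigma]$ and $B=[\sigma+1,2\sigma]$. These are vertical pairs if $\sigma=1$. The rest is a stack $V$. Take $a,b$ in columns $\sigma,\sigma+1$.
\item Let $H<\sigma\le H^2-H$, and write $\sigma=hH+\alpha$ with $0\le\alpha<H$. Give $A$ the ladder $[1,H]$ in each of the top $h$ layers and the first $\alpha$ columns of the next layer. Let $B$ be its mirror image and $V$ the rest, which includes the bottom layer. If $\alpha\ne1$, all three are stacks. If $\alpha=1$, redivide the split layer, with rows $y$ and $y+1$, as follows. Give $V$ the ladder $[3,m-2]$, join $Q_{y+1}$ to $A$ above it, join $Q_y$ to $V$ below it, and mirror these joins on the right. In both cases, take $a,b$ in columns $H,H+1$.
\item Let $H^2-H<\sigma\le H^2-2$. Put $t=2H^2-2\sigma$, so $4\le t\le m-2$. Let $V=[1,t]$ in layer 1. Give $A$ the ladder $[1,t-1]$ in layer 2 and ladders $[1,x_i]$ in layers $i=3,\dots,H$, with $2\le x_i\le m-2$ and $\sum x_i=\sigma-t+1$. This is possible because
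\[
2(H-2)\le H^2-3H+4\le\sigma-t+1\le H^2-5\le(H-2)(m-2).
\]
The rest is a stack $B$. Take $a,b$ in columns $t-1,t$.
\end{enumerate}
These give type $(2,0,2r)$ and settle Row 1. Rows 2 and 3 require three more types.

For type $(2,0,n-8)$, use the layout of (iii) with $t=3$. If $H\ge4$, choose $\sum x_i=H^2-4$, which lies in the permitted range. If $H=3$, give $A$ all of layer 3. In either case, the loops serve $n/2-5$ and $n/2-3$ customers, which is feasible in Row 2.

For type $(1,1,r)$ with $n/2-3\le r\le n-3$, put $t=(n-1-r)/2$. Then $1\le t\le H^2+1\le H(m-2)$. If $t=1$, let $V=\{(1,1),(1,2)\}$. Otherwise, let $V$ consist of ladders $[1,x_i]$ in the lowest layers, with $2\le x_i\le m-2$ and $\sum x_i=t$. The rest is a stack $A$ of $r+1$ points. Park along $V$, make a detour of two blocks to park at an adjacent point of $A$, and walk $A$ from there.

For type $(2,0,r+1)$ with $r+1>n-8$, write $r=n-2t-1$, where $t\in\{1,2,3\}$. Park along $\{1,\dots,t\}\times\{1,2\}$ and serve $(t+1,1)$ alone from $(t,1)$. Take the stack formed by $[t+2,m]$ in layer 1 and all higher layers, and join the pair $\{(t,2),(t+1,2)\}$ to it. Walk this cycle from $(t,2)$.

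\medskip\noindent\emph{Part (b): the ratio $\tau$ is attained for odd $m\ge7$.}
Suppose two cycles $V\ni(1,1)$ and $A$ cover the grid and share exactly one point. Parking along $V$ and walking $A$ gives type $(1,-1,n-k)$, where $k=|V|$. Row 5 requires this for every even $k\ne4$ from $2$ to $n-1$.

First let $k\le(n+1)/2$, and use the layers with rows $\{2,3\},\dots,\{m-1,m\}$. For $k=2$, take $V=\{(1,1),(1,2)\}$. Form $A$ from all the layers by joining the pairs $\{(x,1),(x+1,1)\}$ for $x=2,4,\dots,m-1$.

For $k\ge6$, start with $V=\{1,2,3\}\times\{1,2\}$. Start $A$ as the stack with $[3,m]$ in the first layer and $[x_i+1,m]$ in the other $(m-3)/2$ layers. Join to $A$ the pairs $\{(x,1),(x+1,1)\}$ for $x=4,6,\dots,m-1$. The shared point is $(3,2)$. Complete the cycles as follows, taking $x_i=0$ unless stated otherwise.
\begin{itemize}
\item For $k=6$, join $Q_3$ to $A$. For $k=8$, join $Q_3$ to $V$.
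\item For $k=10$, take $x_i=2$ in rows $\{4,5\}$. Join $Q_3$ and $Q_4$ to $V$, and join $Q_5$ to $A$.
\item For $k\ge12$, choose $x_i\in[2,m-2]$ in consecutive layers starting with rows $\{4,5\}$, with sum $(k-8)/2$. This is possible since $(n-15)/4\le(m-3)(m-2)/2$. Join $Q_3$ and then the stack of ladders $[1,x_i]$ to $V$.
\end{itemize}
In every case, $(m,m)\in A$. Rotating the grid by a half turn and exchanging the two cycles therefore replaces $k$ with $n+1-k$.

Only $k=n-3$ remains. Take $A=\{1,2\}\times\{3,4\}$, and start $V$ as the full ladder in rows $\{1,2\}$. Join the pairs $\{(x,3),(x+1,3)\}$ for $x=2,4,\dots,m-1$. Then join the stack with $[3,m]$ in rows $\{4,5\}$ and full layers above, and finally join $Q_5$. The shared point is $(2,3)$.

For Row 6, the case $k=6$ gives type $(1,-1,n-6)$. To obtain $(1,1,n-4)$, park at $(1,1)$, $(2,1)$, $(3,1)$, and $(3,2)$, so that $D=10$. From $(3,2)$, walk the cycle $A$ of the case $k=2$, built without the pair $x=2$.
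\end{proof}

\subsection{Proof of Claim \ref{uniform}}

The upper bounds in this and the remaining proofs use patterns that serve all of $\mathbb Z^2$, with loops of bounded length and spots at bounded intervals along parallel lines. To obtain a solution on the grid, keep the spots in a square that exceeds the grid by a constant margin, and drive along the lines in alternating directions. The margin and the connections between lines cost $O(m)$. Then project each coordinate onto $[1,m]$ and discard redundant visits. Projection fixes the customers and increases no distance. A pattern with cost $\gamma$ per customer thus gives $Z^*\le\gamma n+O(m)$.

\begin{proof}
\emph{Lower bound.} Consider a loop of length $L$ whose customers lie at distances $\rho_1\ge\dots\ge\rho_s$ from its spot. It takes at least $\rho_j$ blocks to reach the first of the $j$ farthest customers, at least $j-1$ to visit the others, and at least $\rho_j$ to return. Hence
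\begin{equation}\label{rank}
2\rho_j\le L-j+1\qquad(1\le j\le s).
\end{equation}

Let $K=\lfloor q\Lambda\rfloor-2$ and $\lambda=K/q>\Lambda-3/q$. We show that $Z\ge nw\lambda$. If $K<q$, this follows from $Z\ge k(p+d)+uw\ge nw$. Assume $K\ge q$, and define
\[
\varphi(x)=\lambda-\left\lfloor\frac{K-x}{q}\right\rfloor .
\]
This function is nondecreasing, and $\varphi(x)\ge x/q$. The identity $\sum_{j=0}^{q-1}\lfloor(N+j)/q\rfloor=N$ for integers $N$ gives $\sum_{x=L-q+1}^{L}\varphi(x)=L$ for every integer $L$. We deduce that
\begin{equation}\label{step}
\sum_{j=1}^s\varphi(2\rho_j)\le\sum_{x=L-s+1}^{L}\varphi(x)\le L .
\end{equation}
The first inequality follows from \eqref{rank}. If $L\ge q$, the second holds because $s\le q$ and the omitted terms are positive. If $L<q$, it holds because $s<L$ and monotonicity gives $\sum_{x=1}^L\varphi(x)\le\frac Lq\sum_{x=1}^q\varphi(x)=L$.

Put $I=\lfloor\lambda\rfloor\ge1$ and $t_i=(K-iq)/2\ge0$ for $1\le i\le I$. For $\rho\ge1$, the quantity $\lambda-\varphi(2\rho)$ is at most the number of indices $i$ with $\rho\le t_i$. At most $2t_i(t_i+1)$ other points lie within distance $t_i$ of a spot. Suppose a spot serves $N$ customers, including its own. Summing \eqref{step} over its loops shows that its search and walking time is at least
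\[
wN\lambda+p-w\Big(\lambda+\sum_{i=1}^I2t_i(t_i+1)\Big).
\]
Since $\lambda\le2I$ and $t_i+1\le q(\Lambda-i)/2$, Equation \eqref{Lambda} gives
\[
\lambda+\sum_{i=1}^I2t_i(t_i+1)\le2\sum_{i=1}^I(t_i+1)^2\le\frac{q^2}{2}\sum_{i\ge1}(\Lambda-i)_+^2=\frac pw .
\]
The spot therefore costs at least $wN\lambda$. Summing over spots proves the lower bound.

\medskip\noindent\emph{Upper bound.} Let $h=\lceil\Lambda\rceil-1$ and $x_j=q(\Lambda-j)/2>0$ for $1\le j\le h$. The sum $X=x_j+x_{h+1-j}$ does not depend on $j$, and
\begin{equation}\label{moments}
\sum_jx_j=\frac{hX}{2},\qquad\sum_jx_j^2=\frac{p}{2w}.
\end{equation}

In each double column $\{2i-1,2i\}\times\mathbb Z$, give $(2i-1,y)$ the number $2y-1$ and $(2i,y)$ the number $2y$. \emph{Brick} $b$ consists of the $q$ points numbered $(b-1)q+1,\dots,bq$. It occupies rows $\lfloor(b-1)q/2\rfloor+1$ to $\lceil bq/2\rceil$. Each brick will be served by one loop.

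For $t\in\mathbb Z$, let \emph{street} $t$ be the row $y_t=\lceil thq/2\rceil$. Choose one $\xi$ uniformly from $[0,2X)$. Mark the positions $\xi+(t+2\mathbb Z)X$ on street $t$, and park at the lattice point nearest each mark. Fix a double column, and let $x$ be the horizontal distance from its center line to the nearest mark on street $t$. Then $x$ is uniform on $[0,X]$, and the corresponding distance for street $t+1$ is $X-x$.

For each $j$ with $x<x_j$, serve bricks $th+j$ and $th+1-j$ from the spot of that nearest mark. Brick $th+j$ is then served from street $t$ if $x<x_j$, and from street $t+1$ if $X-x<x_{h+1-j}$, that is, if $x>x_j$. With probability one, every brick is served exactly once.

Bricks $th+j$ and $th+1-j$ lie weakly above and weakly below street $t$. Their farthest rows are at distances
\[
v^+=\lceil(th+j)q/2\rceil-y_t,\qquad v^-=y_t-\lfloor(th-j)q/2\rfloor-1,
\]
so $v^++v^-\le jq$. The spot is at most $x$ blocks from the nearer of the two columns. Walk to that column, go out along it, come back along the other, and return to the spot. This takes at most $2x+2v^\pm+2$ blocks. By \eqref{moments}, the expected walking time per street and double column is at most
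\[
\frac{2w}{X}\sum_{j=1}^h\int_0^{x_j}(2x+jq+2)\,dx
=\frac{2w}{X}\sum_{j=1}^h\big((q\Lambda+2)x_j-x_j^2\big)
=wh(q\Lambda+2)-\frac pX .
\]
On average, each street and double column also accounts for search time $p/X$, driving time $2d$, and $hq$ customers. The expected cost per customer is thus at most
\[
w\Lambda+\frac{2w}{q}+\frac{2d}{hq}.
\]
For $h\ge2$, this is at most $w\Lambda+3w/q$. For $h=1$, keep only the even streets, mark $\xi+X\mathbb Z$ on each, and serve all bricks $t$ and $t+1$ from street $t$. Now $x$ is uniform on $[0,x_1]$. The bounds on walking and search time per customer are unchanged and the driving time is halved, so the same conclusion holds. On each finite grid, some $\xi$ does at least as well as the expectation.
\end{proof}

\subsection{Proof of Claim \ref{fixed}}
\begin{proof}
Constants in this proof depend only on $q,d,w$. Note that $\beta=2\lfloor q^2/4\rfloor/q^2$. Put $x_0=(3qp/(4w))^{1/3}$. We must show that $z/w=2x_0/q+\beta+O(1/x_0)$.

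\medskip\noindent\emph{Lower bound.} Since $L$ is even, \eqref{rank} gives $\rho_j\le L/2-\lfloor j/2\rfloor$, so $\sum_j\rho_j\le sL/2-\lfloor s^2/4\rfloor$. It follows that
\begin{equation}\label{linear}
L\ge\sum_{j=1}^s\Big(\frac{2\rho_j}{q}+\beta\Big).
\end{equation}
This is immediate for $s=q$. For $s<q$, use $L\ge s+1$ to obtain
\[
L-\frac2q\sum_j\rho_j\ge\frac{2(q-s)(s+1)+s^2-1}{2q}\ge\frac s2\ge s\beta .
\]
Let $\lambda=2x/q+\beta$ for some $x\ge1$. There are $4\rho$ lattice points at distance $\rho$ from a spot. By \eqref{linear}, a spot serving $N$ customers costs at least
\[
wN\lambda+p-w\Big(\lambda+\frac8q\sum_{\rho\ge1}\rho(x-\rho)_+\Big)
=wN\lambda+\frac{4w}{3q}(x_0^3-x^3)+O(x).
\]
For $x=x_0-c/x_0$ with a sufficiently large constant $c$, this is at least $wN\lambda$ once $p$ is large. Hence $z\ge w\lambda$.

\medskip\noindent\emph{Upper bound.} Choose an integer $R$ such that $x=R+\frac12$ is within $\frac12$ of $x_0$. The diamond $\{(a,b):|a|+|b|\le R\}$ tiles $\mathbb Z^2$ under the lattice generated by $(R,R+1)$ and $(-R-1,R)$ \citep{GW70}. Park at the centers, driving $2x$ blocks per diamond. A diamond has $2x^2+\frac12$ points, whose distances from the center sum to $\frac43x^3+O(x)$.

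Let $\epsilon\in\{0,1\}$ be the parity of $q$, and let
\[
T=\{(a,b)\in\{0,1\}\times\mathbb Z:\ \epsilon\le a+2b\le\epsilon+q-1\}.
\]
On $T$, the form $a+2b$ takes each residue modulo $q$ once. The translates of $T$ by vectors with $a+2b\equiv0\pmod q$ therefore partition $\mathbb Z^2$. A translate in the open positive quadrant can be served from the origin by going out along one column and returning along the other. This loop has $L=2\rho_1$ and $\rho_j=\rho_1-\lfloor j/2\rfloor$, so it attains equality in \eqref{linear}. Use all such translates that lie in the diamond, together with their reflections in the axes.

The remaining points lie within $O(1)$ of the axes or the boundary of the diamond, so a path of length $O(x)$ visits them all. Cut the path into groups of $q$ consecutive customers. A full group can be served in at most twice its least distance from the center plus twice the length of its piece of the path. Twice the least distance is at most $\frac2q\sum_j\rho_j$. A final partial group takes $O(x)$ blocks. Total walking per diamond is thus at most $\frac{8x^3}{3q}+2\beta x^2+O(x)$, and
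\[
\frac zw\le\frac{p}{2wx^2}+\frac{4x}{3q}+\beta+O(1/x).
\]
The sum of the first two terms has value $2x_0/q$ and derivative zero at $x_0$, and second derivative $O(1/x_0)$ nearby. This gives the upper bound.
\end{proof}

\subsection{Proof of Claim \ref{exact}}
\begin{proof}
Let $\gamma$ be the claimed value of $z$.

\medskip\noindent\emph{Lower bound.} For a loop of length $L$ serving $s$ customers, let $a$ be the number of them adjacent to its spot. We will find $\nu\ge0$ such that
\begin{equation}\label{cert}
wL+a\nu\ge s\gamma\ \text{ for every loop},\qquad p+d\ge\gamma+2\nu,\qquad p+3d\ge\gamma+4\nu .
\end{equation}
To see that this suffices, let $\ell_i$ be the distance driven to spot $i$ from the preceding spot or the depot. Count the customers within distance one of some spot, adding the spots in order. Spot $i$ contributes at most $\min\{\ell_i+2,5\}$ new customers. For $i\ge2$, this holds because unit balls with centers at distance one share two points, and those at distance two share at least one. For $i=1$, either $\ell_1\ge3$ or the spot is the corner $(1,1)$. Removing the spots themselves, the sum of $a$ over all loops is at most $\sum_i\min\{\ell_i+1,4\}$. Therefore,
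\[
Z\ge n\gamma+\sum_{i=1}^k\big(p+d\ell_i-\gamma-\nu\min\{\ell_i+1,4\}\big).
\]
By \eqref{cert}, a summand is nonnegative at $\ell_i=1$ and $\ell_i=3$. It is affine between these values and increasing afterward. Thus, $Z\ge n\gamma$.

For part (a), take $\nu=q(\gamma-2w)_+$. The last two conditions in \eqref{cert} follow from the definition of $\gamma$. If $a\ge1$, then $L\ge2s$ gives the first condition. If $a=0$, then $L\ge2s+2$, while the assumption on $p$ gives $\gamma\le4w$ for $q=1$ and $\gamma\le3w$ for $q=2$. Again $wL\ge s\gamma$.

For part (b), define $\nu$ by $\gamma=w+(w+2\nu)/q$. Then $p+3d=\gamma+4\nu$, and the assumption on $p$ is equivalent to $d\le\nu\le w$. The last two conditions follow. If $s=1$, then $wL\ge2w\ge\gamma$ because $q\ge3$. If $s\ge2$, considering the first and last legs gives $L\ge s+1+(2-a)_+$. Hence $wL+a\nu\ge sw+w+2\nu\ge s\gamma$.

\medskip\noindent\emph{Upper bound.} In part (a), the TSP solution attains the first value. For the second, park at every point of every $(2q+1)$-th row. From each spot, serve the $q$ points above and the $q$ points below with two loops of length $2q$. For the third value with $q=1$, park where $x+2y\equiv0\pmod5$, drive in steps $(2,-1)$, and serve the four neighbors of each spot. With $q=2$, park at the centers of a tiling by $3\times3$ squares, three blocks apart. Serve each square with four loops of length four, each taking one side point and an adjacent corner.

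In part (b), park where $x+2y\equiv0\pmod{2q+1}$ and drive in steps $(2,-1)$. Taking a spot as the origin, walk around the rectangle $\{0,1\}\times\{0,\dots,(q-1)/2\}$ and around its reflection through the origin. Each loop has length $q+1$ and serves $q$ customers. On the union of the two rectangles, $x+2y$ takes each value from $-q$ to $q$ once, so every customer is served exactly once. The cost per customer is $\gamma$.
\end{proof}
\end{appendices}
\end{document}
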